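# Self-Avoiding Walk-Sums Can Be Approximated up to the Walk-Summability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that approximates, to relative error $\varepsilon$, the total weight of the self-avoiding walks between two nodes of a graph with non-negative edge weights. It runs in polynomial time whenever the weight matrix has spectral radius at most one, whatever the degrees and however small the answer. In particular, it approximates the probability that a given finite Markov chain reaches a target before repeating a state. The algorithm alternates a step of Gaussian elimination with a branching process that corrects the error of that step. We also show that walk-summability is the worst-case boundary of tractability. For symmetric non-negative weights on $n$ nodes, the algorithm remains polynomial up to spectral radius $1+10^{-4}n^{-1/2}$, while approximation is NP-hard if spectral radius $1+n^{-1/2+\eta}$ is allowed, for any fixed $\eta>0$. For a common edge weight, the computational threshold is $1/(\Delta-1)$ on graphs of maximum degree $\Delta\ge3$, and the reciprocal of the connective constant on finite subgraphs of $\mathbb Z^d$, $d\ge2$.

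**Keywords:** walk-sum analysis, self-avoiding walks, approximate counting, computational phase transitions

## 1. Introduction

Attach a weight $r_{uv}$ to each edge of a graph, and weigh a walk by the product of the weights it crosses. Malioutov, Johnson, and Willsky (2006) built a theory of Gaussian inference on sums of such weights. They call a model *walk-summable* when these sums converge absolutely, which happens exactly when the matrix of absolute weights has spectral radius below one. The sum over all walks from $i$ to $j$ is then a covariance, and Gaussian elimination computes it.

Outside the Gaussian family one meets the sum $S_{ij}$ over *self-avoiding* walks from $i$ to $j$. With the hyperbolic tangents of the couplings as weights, $S_{ij}$ is the bound of Fisher (1967) on the correlations of a zero-field Ising ferromagnet. It is also the two-point function of the standard model of a polymer (Madras and Slade, 1993). Malioutov et al. close their paper by asking for efficient ways to compute or approximate such sums. We answer this question for non-negative weights, and find that their own condition marks the limit of what is possible in the worst case.

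Exact evaluation of $S_{ij}$ is #P-hard (Valiant, 1979). By polynomial interpolation this remains true for arbitrarily small weights. For unrestricted weights, edge substitution in the style of Jerrum, Valiant, and Vazirani (1986) shows that approximation is also hard. Color-coding (Alon et al., 1995) handles walks of logarithmic length. The Markov chains of Berretti and Sokal (1985) and Randall and Sinclair (2000) generate lattice walks with a free endpoint. Such samples give additive estimates of $S_{ij}$, which are uninformative when $S_{ij}$ is exponentially small, as it commonly is for distant nodes. For fixed endpoints, Montanari and Penna (2015) studied a local chain on planar graphs and showed that it need not mix rapidly. Walk sampling has recently been used for permanents of dominant matrices (Mann, 2026). We know of no earlier relative-error guarantee for $S_{ij}$ on general walk-summable models.

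Our main result is a fully polynomial randomized approximation scheme (FPRAS) for $S_{ij}$ on all non-negative matrices $R$ with spectral radius $\rho(R)\le1$. The matrix need not be symmetric, and the running time does not depend on $1-\rho(R)$. The underlying fact is that these models satisfy
$$S_{iv}S_{vj}\le S_{ij}.$$
It follows that one step of elimination, performed as if self-avoidance did not matter, is wrong by a factor of at most two. A branching process then removes this error before it can accumulate.

The same algorithm is efficient on several larger classes, and we prove nearly or exactly matching hardness results. In the table, $\lambda$ is a fixed rational weight shared by all edges, $\eta>0$ is fixed, and $\mu_d$ is the connective constant of $\mathbb Z^d$.

| Class of inputs | FPRAS | NP-hard to approximate |
|---|---|---|
| Symmetric $R\ge0$ on $n$ nodes | $\rho(R)\le1+10^{-4}n^{-1/2}$ | $\rho(R)\le1+n^{-1/2+\eta}$ |
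| Maximum degree $\Delta\ge3$ | $\lambda\le1/(\Delta-1)$ | $\lambda>1/(\Delta-1)$ |
| Finite subgraphs of $\mathbb Z^d$, $d\ge2$ | $\lambda<1/\mu_d$, and $\lambda=1/\mu_d$ if $d\ge5$ | $\lambda>1/\mu_d$ |

The second row is a counterpart, for self-avoiding walks, of the computational transition that Weitz (2006) and Sly (2010) found for independent sets. The first row rests on a birthday bound for arbitrary symmetric non-negative weights, which we derive from the path decomposition of Gaussian covariances of Jones and West (2005).

Several ingredients are borrowed. A version of the displayed inequality, with the bubble diagram as an extra factor, is known in polymer theory (Madras and Slade, 1993, Section 4.1). Replicating and pruning partial walks is the enrichment method of Wall and Erpenbeck (1959), developed by Grassberger (1997) and, for search in trees, by Aldous and Vazirani (1994). Learning auxiliary weights along a sequence of instances is central to the permanent algorithm of Jerrum, Sinclair, and Vigoda (2004). Arenas et al. (2021) interleave dynamic programming with sampling to count the words accepted by an automaton.

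Section 2 fixes notation. Section 3 proves the inequality behind the elimination step, and Section 4 presents the algorithm. Section 5 locates the three thresholds, and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2. Preliminaries

We first define the sums to be computed, and then record the notions and published results that we use.

### 2.1 Self-Avoiding Walk-Sums

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $R=(r_{uv})$ be a matrix with zero diagonal. Except in Corollary 7(ii), its entries are non-negative. Symmetry is assumed only where stated. Inequalities between matrices are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm.

A walk $w=(w_0,\dots,w_l)$ has length $l(w)=l$ and weight $\phi(w)=\prod_{t=1}^l r_{w_{t-1}w_t}$. A *path* is a self-avoiding walk, that is, one whose nodes are distinct. For $A\subseteq V$, an *$A$-path* is a path whose nodes, apart from its two ends, lie in $A$. Define
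$$S^A_{ij}=\sum_{A\text{-paths }\gamma:\,i\to j}\phi(\gamma),\qquad S_{ij}=S^V_{ij}.$$
Thus $S^A_{ii}=1$, and $S^\emptyset_{ij}=r_{ij}$ for $i\ne j$. The *bubble* of the model is
$$B=\max_v\sum_uS_{uv}S_{vu}\ \ge1 .$$

If all row sums of $R$ are at most one, then $R$ defines a Markov chain with killing. In that case $S_{ij}$ is the probability that the chain started at $i$ reaches $j$ before it repeats a state or is killed.

### 2.2 Approximation Schemes and Known Results

An *FPRAS* for a class of rational matrices takes $R$, $i$, $j$ and $\varepsilon$. With probability at least $3/4$ it returns a number in $[(1-\varepsilon)S_{ij},(1+\varepsilon)S_{ij}]$, and its running time is polynomial in the input length and $1/\varepsilon$. If approximation is NP-hard on a class, then that class has no FPRAS unless NP = RP.

**Path decomposition** (Jones and West, 2005). Let $R$ be symmetric with $J=I-R$ positive definite, and let $P=J^{-1}$. Write $P_\gamma$ for the principal submatrix on the nodes of $\gamma$. Then
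$$P_{ij}=\sum_{\text{paths }\gamma:\,i\to j}\phi(\gamma)\,\frac{\det J_{V\setminus\gamma}}{\det J}=\sum_{\text{paths }\gamma:\,i\to j}\phi(\gamma)\det P_\gamma. \tag{1}$$
The second equality is Jacobi's identity for complementary minors.

**Lattice walks.** The number of paths of length $k$ from the origin of $\mathbb Z^d$ is $\mu_d^{k+o(k)}$. Such a path is a *bridge* if, after the start, its first coordinate is always positive and never exceeds its final value. The number of bridges of length $k$ is also $\mu_d^{k+o(k)}$ (Hammersley and Welsh, 1962). For $d\ge5$ and edge weight $1/\mu_d$, the sum $\sum_xS_{0x}^2$ on the infinite lattice is finite (Hara and Slade, 1992).

**Example 1.** Take a chain of $n$ nodes with all weights $0.4$, so that $\rho(R)<0.8$. Then $S_{1n}=0.4^{n-1}$, and (1) gives
$$S_{1n}/P_{1n}=\det J=(0.8^{n+1}-0.2^{n+1})/0.6 .$$
Even here, self-avoiding walks carry an exponentially small share of the full walk-sum. One therefore cannot estimate $S_{ij}$ efficiently by sampling walks from $i$ to $j$ and discarding those that intersect themselves.

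## 3. Gaussian Elimination for Self-Avoiding Walks

Elimination is exact for ordinary walk-sums because walks can be joined freely. Joining two paths need not give a path. To measure the resulting loss, let $\kappa=\kappa(R)$ be the least number $\kappa\ge1$ such that
$$S^A_{iv}\,S^A_{vj}\le\kappa\,S^A_{ij}\qquad\text{for all }A\subseteq V,\ v\in A,\ i,j\in V. \tag{2}$$
The inequality also holds, trivially, when $v\in\{i,j\}$.

**Proposition 1 (Shortcut Inequality)** *Let $R\ge0$.*

*(i) In general, $\kappa\le B$.*

*(ii) If $\rho(R)\le1$, then $\kappa=1$.*

*Proof.* Let $\alpha$ be an $A$-path from $i$ to $v$, and $\beta$ an $A$-path from $v$ to $j$. Let $u$ be the first node of $\alpha$ that lies on $\beta$. Cut both paths at $u$, writing $\alpha=\alpha_1\alpha_2$ and $\beta=\beta_1\beta_2$.

The path $\alpha_1$ meets $\beta$ only at $u$, so $\gamma=\alpha_1\beta_2$ is a path from $i$ to $j$. All its nodes lie in $A\cup\{i,j\}$, so it is an $A$-path. The piece $\alpha_2$ is a path from $u$ to $v$. The piece $\beta_1$ is a path from $v$ to $u$ that meets $\gamma$ only at $u$.

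Let $F^\gamma_{vu}$ be the total weight of the paths from $v$ to $u$ that meet $\gamma$ only at $u$. The map $(\alpha,\beta)\mapsto(\gamma,u,\alpha_2,\beta_1)$ is injective and preserves the product of weights. Hence
$$S^A_{iv}S^A_{vj}\le\sum_{A\text{-paths }\gamma:\,i\to j}\phi(\gamma)\sum_{u\in\gamma}S_{uv}F^\gamma_{vu}. \tag{3}$$
Since $F^\gamma_{vu}\le S_{vu}$, the inner sum is at most $B$. This proves (i).

Suppose now that $\rho(R)<1$. The vector $x=(I-R)^{-1}\mathbf 1$ is positive and satisfies $Rx\le x$. Replace each $r_{ab}$ by $r_{ab}x_b/x_a$. This makes every row sum at most one, and leaves each product $S_{uv}F^\gamma_{vu}$ unchanged.

For the resulting Markov chain, $S_{uv}$ is a probability. Moreover, $F^\gamma_{vu}$ is at most the probability that the chain started at $v$ first meets $\gamma$ at $u$. These events are disjoint as $u$ varies, so the inner sum in (3) is at most one. For $\rho(R)=1$, apply this conclusion to $zR$ and let $z\uparrow1$. □

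Part (i) is the bubble argument mentioned in the introduction. Part (ii) uses the additional fact that $\beta_1$ avoids the whole shortened path.

**Corollary 2 (Elimination Step)** *Let $k\notin A$, $A'=A\cup\{k\}$ and $i\ne j$. If $k\in\{i,j\}$, then $S^{A'}_{ij}=S^A_{ij}$. Otherwise,*
$$S^{A'}_{ij}\ \le\ S^A_{ij}+S^A_{ik}S^A_{kj}\ \le\ (1+\kappa)\,S^{A'}_{ij}. \tag{4}$$

*Proof.* An end of a path cannot also be an interior node, which gives the first statement. An $A'$-path either avoids $k$ or splits at $k$ into two $A$-paths, which gives the left inequality. The right inequality follows from $S^A\le S^{A'}$ and from (2) for the set $A'$. □

Iterating (4) over all nodes would compound the errors. We next show how to reset the error after each step.

## 4. A Branching Algorithm for Walk-Sums

We first turn rough estimates of the sums into accurate ones, and then combine this procedure with elimination. Running times count arithmetic operations, roundings, and tosses of coins with rational bias.

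### 4.1 Refining a Rough Estimate

Fix a set $A$ and a target $j$. A *$K$-guide* is a function $h$ on $V$ with $h(j)=1$ and
$$S^A_{vj}\le h(v)\le K\,S^A_{vj}\qquad\text{for all }v. \tag{5}$$
In particular, $h(v)=0$ exactly when $S^A_{vj}=0$.

Fix a source $i\ne j$ with $h(i)>0$. A *trial* is the following branching process, in which each particle is labelled by a path starting at $i$.

1. Begin with one particle, labelled $(i)$.
2. A particle whose label ends at $j$ is an *arrival*. It has no children.
3. Suppose a particle has a label $\alpha$ ending at $v\ne j$. For each $w\in A\cup\{j\}$ not on $\alpha$, put $a_{vw}=r_{vw}h(w)/h(v)$. The particle has $\lfloor a_{vw}\rfloor$ children labelled $\alpha w$, and one more with probability $a_{vw}-\lfloor a_{vw}\rfloor$.

All choices are independent. No particle is ever created at a node where $h$ vanishes.

**Lemma 3 (Moments of a Trial)** *Let $Y$ be the number of arrivals in a trial with a $K$-guide, and let $y=S^A_{ij}/h(i)\in[1/K,1]$.*

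*(i) The expected number of arrivals labelled by a given $A$-path $\gamma$ from $i$ to $j$ is $\phi(\gamma)/h(i)$. Hence $\mathbb EY=y$.*

*(ii) $\mathbb EY^2\le ny$.*

*(iii) The expected total number of particles is at most $K\kappa ny$.*

*Proof.* Let $m(\alpha)$ be the expected number of particles with label $\alpha$. If this label can occur and ends at $v$, the offspring means telescope:
$$m(\alpha)=\phi(\alpha)\,h(v)/h(i).$$
Every $A$-path from $i$ to $j$ of positive weight can occur, because (5) makes $h$ positive on its nodes. This proves (i).

Summing over labels and using (5) and (2) gives
$$\sum_\alpha m(\alpha)\le\frac K{h(i)}\sum_{v\in A\cup\{i,j\}}S^A_{iv}S^A_{vj}\le K\kappa ny,$$
which is (iii).

For (ii), let $q(\alpha)$ be the expected number of arrivals descending from one particle labelled $\alpha$, with $q=1$ for an arrival. If $\alpha$ ends at $v$, then by telescoping again $q(\alpha)$ is the weight of the permitted continuations to $j$, divided by $h(v)$. Therefore
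$$q(\alpha)\le S^A_{vj}/h(v)\le1 .$$

The number $N$ of children labelled $\alpha w$ satisfies $\mathbb EN=a_{vw}$ and $\mathbb EN(N-1)\le a_{vw}^2$. So, for one particle labelled $\alpha$, the expected number of ordered pairs of arrivals descending from two different children is at most
$$\Big(\sum_wa_{vw}\,q(\alpha w)\Big)^2=q(\alpha)^2\le q(\alpha).$$
Classify ordered pairs of distinct arrivals by their last common ancestor. This gives
$$\mathbb EY(Y-1)\le\sum_{\alpha\text{ not ending at }j}m(\alpha)\,q(\alpha).$$
The right side is the expected number of pairs consisting of an arrival and one of its proper ancestors. An arrival has at most $n-1$ proper ancestors, so this is at most $(n-1)y$. □

The two sides of (5) have different roles. The lower bound on $h$ controls the variance. The upper bound, together with the shortcut inequality, controls the population.

**Lemma 4 (Refinement)** *Given a $K$-guide and $\varepsilon,\delta\in(0,1/2]$, one can compute a positive number that lies in $[(1-\varepsilon)S^A_{ij},(1+\varepsilon)S^A_{ij}]$ with probability at least $1-\delta$. The expected number of operations is $O(K\kappa n^3\varepsilon^{-2}\log(1/\delta))$. Neither $K$ nor $\kappa$ needs to be known.*

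The procedure repeats trials until $\lceil100n/\varepsilon^2\rceil$ arrivals have been seen. Its analysis is in Appendix A.

### 4.2 The Algorithm

The algorithm adds nodes to $A$ one at a time. It maintains a table $U$ with unit diagonal that is meant to satisfy
$$S^A\le U\le6\,S^A. \tag{6}$$

1. Set $A=\emptyset$ and $U=I+R$.
2. For $k=1,\dots,n$, do the following.
   - **Eliminate.** Set $H_{ij}=U_{ij}+U_{ik}U_{kj}$ if $i,j,k$ are distinct, and $H_{ij}=U_{ij}$ otherwise. Add $k$ to $A$.
   - **Refine.** For each $i\ne j$ with $H_{ij}>0$, apply Lemma 4 with the guide $h(v)=H_{vj}$ and accuracy $1/2$. Set $U_{ij}$ to twice the result, rounded up to a power of two. Where $H_{ij}=0$, set $U_{ij}=0$.
3. For each $i\ne j$ with $U_{ij}>0$, apply Lemma 4 with the guide $h(v)=U_{vj}$ and accuracy $\varepsilon$, and output the result. Output zero for the other pairs $i\ne j$.

Every call to Lemma 4 uses $\delta=1/(20n^3)$.

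**Theorem 5 (Approximation of Self-Avoiding Walk-Sums)** *Let $R\ge0$ and $0<\varepsilon\le1/2$. With probability at least $4/5$, the algorithm returns every $S_{ij}$ to relative error $\varepsilon$ and uses*
$$O\big((\kappa^2n^6+\kappa\,n^5\varepsilon^{-2})\log n\big)$$
*operations. Consequently there is an FPRAS on every class of non-negative rational matrices on which $\kappa$, or $B$, is bounded by a polynomial in $n$.*

*Proof.* Initially $U=S^\emptyset$, so (6) holds. Suppose it holds before node $k$ is added, and let $A'=A\cup\{k\}$. By Corollary 2,
$$S^{A'}\le H\le36(1+\kappa)S^{A'}\le72\kappa\,S^{A'}.$$
Each column of $H$ is therefore a $72\kappa$-guide. A successful refinement returns a value in $[\frac12S^{A'}_{ij},\frac32S^{A'}_{ij}]$, so doubling and rounding restore (6). If all these calls succeed, step 3 uses $6$-guides for $A=V$.

There are at most $2n^3$ calls. Each fails with probability at most $\delta$, given that the earlier ones succeeded. So all succeed with probability at least $9/10$.

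Count the operations up to and including the first failed call, or to the end if none fails. These calls all use valid guides. Step 2 makes at most $n^3$ calls of expected cost $O(\kappa^2n^3\log n)$. Step 3 makes at most $n^2$ calls of expected cost $O(\kappa n^3\varepsilon^{-2}\log n)$. By Markov's inequality, the count exceeds ten times the sum of these bounds with probability at most $1/10$. This proves the first statement.

While (6) holds, each refined entry of $U$ is zero or a power of two whose exponent is polynomial in the input length. All numbers used thus have polynomial bit length. If $\kappa$ is polynomially bounded, we stop the algorithm at a polynomial time limit and simulate its coins with total error at most $1/20$. This gives an FPRAS. Finally, $\kappa\le B$ by Proposition 1. □

**Corollary 6 (Walk-Summable Models)** *There is an FPRAS for $S_{ij}$ on all non-negative rational matrices with $\rho(R)\le1$. It uses $O((n^6+n^5\varepsilon^{-2})\log n)$ operations. In particular, there is an FPRAS for the probability that a finite Markov chain, given by its rational transition matrix, goes from $i$ to $j$ before repeating a state.*

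*Proof.* Here $\kappa=1$ by Proposition 1(ii). For a Markov chain, let $R$ be the transition matrix with its diagonal set to zero. □

The final table also lets us sample paths and treat weights of both signs.

**Corollary 7 (Sampling and Signed Weights)** *Suppose $U$ satisfies (6) with $A=V$ for a matrix $R\ge0$, and let $i\ne j$ and $S_{ij}>0$. With $O(\kappa n^3\varepsilon^{-2})$ expected operations, one can do either of the following.*

*(i) Draw a path whose law is within total variation distance $\varepsilon$ of $\pi(\gamma)=\phi(\gamma)/S_{ij}$.*

*(ii) For any real matrix $R'$ with $|r'_{uv}|=r_{uv}$, estimate its self-avoiding walk-sum from $i$ to $j$ without bias and with standard deviation at most $\varepsilon S_{ij}$.*

*Proof.* Run $t=\lceil6n/\varepsilon^2\rceil$ trials with the guide $h(v)=U_{vj}$. Let $X$ be the total number of arrivals. Its mean is $m=ty\ge n/\varepsilon^2$, and its variance is at most $nm$. The cost follows from Lemma 3(iii).

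For (i), output the label of a uniformly chosen arrival, or any fixed path if $X=0$. Let $X_F$ count the arrivals with labels in a set $F$. By Lemma 3(i), $\mathbb EX_F/m=\pi(F)$. Given the trials, the probability that the output lies in $F$ differs from $X_F/m$ by at most $|1-X/m|$. The expectation of this bound is at most $\sqrt{n/m}\le\varepsilon$.

For (ii), give each arrival the sign of its weight under $R'$, add these signs, and multiply by $h(i)/t$. The result is unbiased by Lemma 3(i). By Lemma 3(ii), its variance is at most $h(i)^2ny/t=S_{ij}^2\,n/m\le\varepsilon^2S_{ij}^2$. □

## 5. Self-Avoiding Walk-Sums Beyond Walk-Summability

Theorem 5 applies to every non-negative matrix, and only its running time depends on the model. We now determine how far it stays polynomial. Throughout this section $R$ is symmetric, so that $B\le\|S\|^2$.

### 5.1 The Spectral Threshold

A random walk on the complete graph repeats a node after about $\sqrt n$ steps. Accordingly, self-avoiding walks on that graph have a critical window of width $n^{-1/2}$ (Slade, 2020). We show that no symmetric weights postpone self-intersection by more than a constant factor, in the sense of Proposition 9. The first step is a lower bound on the determinants in (1).

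**Lemma 8 (Determinant Bound)** *Let $R\ge0$ be symmetric with $\rho(R)<1$, and put $J=I-R$ and $P=J^{-1}$. For every non-empty $\Gamma\subseteq V$ and every vector $f$,*
$$\sum_{v\in\Gamma}f_v^2\ \le\ e\,(f^TJf)\,\det P_\Gamma .$$

*Proof.* Let $C=V\setminus\Gamma$. Eliminating $C$ gives the Schur complement
$$(P_\Gamma)^{-1}=I-R_{\Gamma\Gamma}-R_{\Gamma C}(I-R_{CC})^{-1}R_{C\Gamma}.$$
The matrices subtracted from $I$ are entrywise non-negative, so the trace is at most $|\Gamma|$. Let $0<\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $(P_\Gamma)^{-1}$. Using $\theta\le e^{\theta-1}$, we get
$$\prod_{a\ge2}\theta_a\le\exp\Big(\sum_{a\ge2}\theta_a-|\Gamma|+1\Big)\le e .$$
Hence $\det P_\Gamma\ge1/(e\theta_1)$. Minimizing $f^TJf$ over the coordinates in $C$ gives
$$f^TJf\ge f_\Gamma^T(P_\Gamma)^{-1}f_\Gamma\ge\theta_1\|f_\Gamma\|^2 .$$
Multiply the two inequalities. □

Let $Z_k$ be the matrix whose $(i,j)$ entry is the total weight of the paths of length $k$ from $i$ to $j$. It is symmetric, and
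$$S=\sum_kZ_k,\qquad 0\le Z_k\le R^k,\qquad Z_{k+l}\le Z_kZ_l . \tag{7}$$

**Proposition 9 (Birthday Bound)** *If $R\ge0$ is symmetric and $\rho(R)\le1$, then $\|Z_M\|\le1-1/400$ for every odd $M\ge18\sqrt n$.*

The proof is in Appendix A. If paths of length $M$ kept nearly all the weight, then (1) and Lemma 8 would force the covariance matrix of a slightly weaker Gaussian model to exceed its spectral bound.

**Theorem 10 (The Walk-Summability Threshold)** *Consider symmetric non-negative rational matrices on $n$ nodes.*

*(i) If $\rho(R)\le1+10^{-4}n^{-1/2}$, then $\|S\|\le5\cdot10^4\sqrt n$. There is an FPRAS for $S_{ij}$ on this class.*

*(ii) Fix a rational $\eta\in(0,1/2)$. On the class $\rho(R)\le1+n^{-1/2+\eta}$, it is NP-hard to approximate $S_{ij}$ within a factor $\exp(n^{\eta/2})$.*

*Proof of (i).* Put $\rho_0=1+10^{-4}n^{-1/2}$ and choose an odd $M\in[18\sqrt n,20\sqrt n]$. Then $\rho_0^M\le e^{1/500}$. Proposition 9, applied to $R/\rho_0$, gives
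$$\|Z_M\|\le e^{1/500}(1-1/400)\le e^{-1/2000}.$$
The spectral norm is monotone on non-negative matrices. By (7), it follows that $\|Z_{aM+l}\|\le e^{-a/2000}e^{1/500}$ for $a\ge0$ and $0\le l<M$. Therefore
$$\|S\|\le\frac{Me^{1/500}}{1-e^{-1/2000}}\le5\cdot10^4\sqrt n .$$
Thus $B=O(n)$, and Theorem 5 applies. □

Part (ii) is proved in Appendix B. Together, the two parts identify both the location of the threshold and the exponent of its window.

### 5.2 Bounded-Degree Graphs and Lattices

Now let all edges of an undirected graph have the same fixed rational weight $\lambda>0$. On the classes below, the algorithm remains efficient at spectral radii bounded away from one. For example, a $\Delta$-regular graph with $\lambda=1/(\Delta-1)$ has $\rho(R)=\Delta/(\Delta-1)$.

**Theorem 11 (Bounded Degree)** *Fix $\Delta\ge3$, and consider graphs of maximum degree at most $\Delta$.*

*(i) If $\lambda\le1/(\Delta-1)$, there is an FPRAS for $S_{ij}$.*

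*(ii) If $\lambda>1/(\Delta-1)$, then for every fixed $\eta\in(0,1)$ it is NP-hard to approximate $S_{ij}$ within a factor $\exp(n^{1-\eta})$.*

**Theorem 12 (Lattices)** *Fix $d\ge2$, and consider finite subgraphs of $\mathbb Z^d$.*

*(i) If $\lambda<1/\mu_d$, or if $d\ge5$ and $\lambda\le1/\mu_d$, there is an FPRAS for $S_{ij}$.*

*(ii) If $\lambda>1/\mu_d$, then for every fixed $\eta\in(0,1)$ it is NP-hard to approximate $S_{ij}$ within a factor $\exp(n^{1-\eta})$.*

*Proof of the parts (i).* In a graph of maximum degree $\Delta$, at most $\Delta(\Delta-1)^{k-1}$ paths of length $k\ge1$ start at any node. For $\lambda\le1/(\Delta-1)$, each row sum of $S$ is therefore at most $3n/2$, and $B\le9n^2/4$.

For a subgraph of $\mathbb Z^d$, the bubble is at most that of the infinite lattice. If $\lambda<1/\mu_d$, the row sums of $S$ on the lattice are finite, and so is its bubble. For $d\ge5$, the theorem of Hara and Slade gives finiteness at $\lambda=1/\mu_d$ as well. Theorem 5 applies in every case. □

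Since $B$ is increasing in the weights, the parts (i) also hold for arbitrary rational edge weights in $[0,\lambda]$. The parts (ii) are proved in Appendix B.

## 6. Conclusion

Walk-summability was introduced as a condition under which ordinary walk-sums converge. We have shown that, for non-negative weights, it also makes self-avoiding walk-sums efficiently approximable. Unless NP = RP, the bound of one on the spectral radius cannot be replaced by any larger constant. A single algorithm reaches this threshold and the corresponding thresholds on bounded-degree graphs and lattices.

Several questions remain. Our running time is a polynomial of high degree, and we have not tried to optimize it. For signed weights, the error is relative to the sum of absolute weights. We have not settled the critical weight $1/\mu_d$ in dimensions two, three and four, where a polynomial bound on the bubble of a finite box would suffice. Finally, Malioutov et al. (2006) also ask about the non-Gaussian walk-sums of Brydges et al. (1983). Those weights contain ratios of partition functions and are not covered here.

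## Appendix A. Detailed Proofs

**Proof of Lemma 4** Put $T=\lceil100n/\varepsilon^2\rceil$. Run independent trials, and let $X_t$ be the number of arrivals in the first $t$ of them. Let $\tau$ be the first $t$ with $X_t\ge T$, and return $h(i)T/\tau$. Recall that $S^A_{ij}=h(i)y$ with $0<y\le1$. By Lemma 3, $X_t$ has mean $ty$ and variance at most $nty$.

Suppose $T/\tau>(1+\varepsilon)y$. Then $X_{t_1}\ge T$ for $t_1=\lfloor T/((1+\varepsilon)y)\rfloor$. The mean of $X_{t_1}$ is at most $T/(1+\varepsilon)$. By Chebyshev's inequality, this event has probability at most $(1+\varepsilon)n/(\varepsilon^2T)\le0.015$.

Suppose $T/\tau<(1-\varepsilon)y$. Then $X_{t_2}<T$ for $t_2=\lfloor T/((1-\varepsilon)y)\rfloor$. The mean of $X_{t_2}$ is at least $T/(1-\varepsilon)-1\ge T+\varepsilon T/2$, and its variance is at most $2nT$. This event has probability at most $8n/(\varepsilon^2T)\le0.08$.

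The estimate is therefore accurate with probability at least $0.9$. The median of $O(\log(1/\delta))$ independent estimates is accurate with probability at least $1-\delta$.

It remains to bound the cost. By Chebyshev's inequality, a block of $\lceil2T/y\rceil$ trials produces at least $T$ arrivals with probability at least $1/2$. Hence $\mathbb E\tau\le2\lceil2T/y\rceil\le6T/y$. By Wald's identity and Lemma 3(iii), one estimate creates at most $6TK\kappa n$ particles in expectation. Storing a particle's label and drawing its offspring numbers takes $O(n)$ operations. □

**Proof of Proposition 9** Suppose that $\|Z_M\|>1-1/400$. By the Perron-Frobenius theorem and (7), there is a unit vector $g\ge0$ with
$$g^TR^Mg\ge g^TZ_Mg>1-1/400 .$$
Let $\nu$ be the spectral measure of $R$ at $g$. It is a probability measure on $[-1,1]$, and
$$\int(1-s^M)\,d\nu(s)<1/400. \tag{8}$$

*Step 1: the vector $g$ is nearly invariant.* For $0\le l\le M$ and $s\in[-1,1]$, we have $(1-s^l)^2\le4(1-s^M)$. For $s\ge0$ this follows from $s^l\ge s^M$. For $s<0$ it holds because $M$ is odd, so that $1-s^M\ge1$. By (8),
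$$\|R^lg-g\|\le0.1\qquad(0\le l\le M). \tag{9}$$

Let $f$ be the projection of $g$ onto the eigenspaces of $R$ with eigenvalue at least $1-1/M$. For $s<1-1/M$ we have $1-s^M\ge1/2$. So (8) gives $\|f-g\|\le\sqrt{1/200}<0.071$.

Let $L=\{v:f_v^2<1/(4n)\}$. The restriction of $f$ to $L$ has norm at most $1/2$. Hence, for $0\le l\le M$, the restriction of $R^lg$ to $L$ has norm at most $0.671$.

*Step 2: paths often visit nodes outside $L$.* Give a walk $w$ from $a$ to $b$ the mass $\psi(w)=g_a\,\phi(w)\,g_b\ge0$. Fix $0\le t\le k\le M$. By (7), (9) and $\|Z_k\|\le1$, the paths of length $k$ have total mass
$$g^TZ_kg\ \ge\ g^TZ_kR^{M-k}g-0.1\ \ge\ g^TZ_Mg-0.1\ >\ 0.89 .$$
All walks of length $k$ with $w_t\in L$ have total mass
$$\sum_{v\in L}(R^tg)_v\,(R^{k-t}g)_v\le0.671^2<0.46 .$$
So the paths of length $k$ with $\gamma_t\notin L$ have mass at least $0.4$. The nodes of a path are distinct, and summing over $t$ gives
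$$\sum_{\text{paths }\gamma:\ l(\gamma)=k}\psi(\gamma)\sum_{v\in\gamma}f_v^2\ \ge\ \frac{k+1}{10n}. \tag{10}$$

*Step 3: comparison with a Gaussian covariance.* Put $z=M/(M+1)$, $J=I-zR$ and $P=J^{-1}$. Then
$$\|P\|\le M+1,\qquad f^TJf\le1-z\Big(1-\frac1M\Big)=\frac2{M+1},\qquad z^k\ge\frac1e\quad(k\le M).$$
Apply (1) and Lemma 8 to $zR$, and then use (10):
$$M+1\ \ge\ g^TPg\ =\sum_{\text{paths }\gamma}z^{l(\gamma)}\psi(\gamma)\det P_\gamma\ \ge\ \frac{M+1}{2e^2}\sum_{k=0}^M\frac{k+1}{10n}\ \ge\ \frac{(M+1)M^2}{40e^2n}.$$
Thus $M^2\le40e^2n<324n$, contradicting $M\ge18\sqrt n$. □

## Appendix B. Proofs of Hardness

Deciding whether there is a Hamiltonian path between two given nodes is NP-complete for finite induced subgraphs of $\mathbb Z^2$ (Itai et al., 1982). Deciding whether there is a Hamiltonian cycle is NP-complete for graphs of maximum degree three (Garey et al., 1976). The latter problem reduces to the path problem on the same graph by trying the two ends of each edge.

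All three reductions use edge substitution. A *network* is an undirected weighted graph with two terminals. Its *value* is the self-avoiding walk-sum between them.

**Lemma 13 (Substitution)** *Let $G$ have $p\ge3$ nodes, including distinct nodes $s$ and $t$. Replace each edge by a copy of a network of value $W\ge1$, so that different copies share only terminals. If $G$ has a Hamiltonian path from $s$ to $t$, then $S_{st}\ge W^{p-1}$. Otherwise $S_{st}\le p!\,W^{p-2}$.*

*Proof.* A path from $s$ to $t$ that enters a copy through one terminal must leave through the other, and cannot return. Hence $S_{st}=\sum_\gamma W^{l(\gamma)}$, where $\gamma$ ranges over the paths of $G$ from $s$ to $t$. There are at most $p!$ of these, and only Hamiltonian ones have length $p-1$. □

When $W$ is known, an approximation within a factor $F$ therefore decides the path problem as soon as
$$\log W>2\log F+\log p!. \tag{11}$$

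**Proof of Theorem 10(ii)** Let $N=p^a$, where $a\ge4/\eta$ is a fixed integer. Choose a power of two $\delta$ between $\frac12N^{-1/2+\eta/2}$ and $N^{-1/2+\eta/2}$. Take a complete graph on $N$ nodes with edge weights $(1+\delta)/N$. Attach two new terminals to two different nodes of it, by edges of weight $\delta/p$. The value of this network is
$$W=\Big(\frac\delta p\Big)^2\,\sum_{k=0}^{N-2}\frac{(N-2)!}{(N-2-k)!}\Big(\frac{1+\delta}N\Big)^{k+1},$$
which can be computed in polynomial time.

Keep only the term $k=\lfloor\delta N/4\rfloor-1$. Each of the $k$ factors in its falling factorial is at least $N(1-\delta/4)$, and $(1-\delta/4)(1+\delta)\ge1+\delta/2$. So, for large $p$,
$$\log W\ge k\log(1+\delta/2)-O(\log N)=\Omega(N^\eta).$$

After substitution there are $n\le p^2N$ nodes. The complete graphs contribute a block-diagonal matrix of norm at most $1+\delta$. The attaching edges contribute a symmetric matrix with row sums at most $\delta$. Since $N^{\eta/2}\ge p^2\ge2p$,
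$$\rho(R)-1\le2\delta\le N^{-1/2+\eta}/p\le n^{-1/2+\eta}.$$
Finally, $\log p!\le p^2\le N^{\eta/2}$ and $n^{\eta/2}\le N^{(1+\eta/2)\eta/2}$ are both $o(N^\eta)$. Thus (11) holds for large $p$ with $F=\exp(n^{\eta/2})$. □

**Proof of Theorem 11(ii)** We first construct a fixed network of maximum degree at most $\Delta$, with terminals of degree one and value $W_0\ge2$.

Let $k\ge2$ and $K=3k^2$. Form a random $K$-fold cover of the complete graph on $\Delta+1$ nodes: replace each node by $K$ copies, and each edge by an independent uniform perfect matching between the two sets of copies. The result is a simple $\Delta$-regular graph. Fix one of its nodes.

From the corresponding node of the complete graph there are at least $(\Delta-1)^k$ walks of length $k$ that never immediately reverse a step. Lift one such walk, revealing matching edges as they are needed. As long as the lift is self-avoiding, its next edge is unrevealed. The far end of that edge is then uniform among at least $K-k$ nodes, of which at most $k$ have been visited. The lift is therefore a path with probability at least $1-k^2/(K-k)\ge1/2$.

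Different walks have different lifts. So some cover has at least $(\Delta-1)^k/2$ paths of length $k$ from the fixed node. Group these paths by their first and last directed edges, which gives at most $\Delta^2(\Delta+1)K$ groups. Take the ends of a largest group as terminals, and delete the other edges at those two nodes. Every path in the group survives, so
$$W_0\ge\frac{(\lambda(\Delta-1))^k}{6k^2\Delta^2(\Delta+1)}.$$
This is at least two for a large fixed $k$.

Now join $m=p^a$ copies in series, where $a\ge2/\eta$ is a fixed integer. The resulting network has value $W=W_0^m\ge2^m$. Substitute it into a graph $G$ of maximum degree three. The new graph has maximum degree at most $\Delta$ and $n=O(pm)$ nodes. Both $n^{1-\eta}$ and $\log p!$ are $o(m)$, so (11) holds for large $p$ with $F=\exp(n^{1-\eta})$. □

**Proof of Theorem 12(ii)** Bridges of length $k$ have at most $(2k+1)^d$ possible endpoints. Since $\lambda\mu_d>1$, we can fix $k$ and an endpoint $b$ such that the bridges of length $k$ ending at $b$ have total weight at least $2/\lambda$.

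Let $e_1$ be the first coordinate vector, and take the subgraph induced by
$$\{0,\ b+e_1\}\ \cup\ \{x:\ 1\le x_1\le b_1,\ \ |x_l|\le k\text{ for }l\ge2\}.$$
With terminals $0$ and $b+e_1$, it has value at least two. Join it to its mirror image in the hyperplane $x_1=b_1+1$. This gives a fixed network of value $W_0\ge4$, with terminals $0$ and $\ell e_1$, where $\ell=2b_1+2$. All its other nodes satisfy $0<x_1<\ell$.

Join $m$ translates of this network in series, and add a straight segment of $k+1$ edges at each end. The result has value $W=\lambda^{2k+2}W_0^m$, and its terminals are at distance $D=m\ell+2k+2$.

Let $G$ be a connected induced subgraph of $\mathbb Z^2\subseteq\mathbb Z^d$ with $p$ nodes. Dilate it by $D$, and place a congruent copy of the network along each edge. In each transverse coordinate, a copy stays within distance $k$ of its edge. Along the first and last $k+1$ steps, it coincides with the edge. Since $D>2k$, different copies meet only at terminals.

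We obtain a subgraph of $\mathbb Z^d$ with $n=O(pm)$ nodes, and $\log W=\Omega(m)$. With $m=p^a$ for a fixed integer $a\ge2/\eta$, condition (11) again holds for large $p$ with $F=\exp(n^{1-\eta})$. □
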